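# Leverage-Weighted Cross-Conformal Prediction Is Valid for Exactly One Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage-weighted conformal prediction multiplies each residual by a function $w$ of its leverage $h$. With a held-out calibration set, every $w$ gives coverage $1-\alpha$. We ask which weights keep this guarantee when cross-validation replaces the calibration set and the predictor is least squares or ridge regression. Exactly one choice does: leave-one-out with $w(h)\propto(1+h)^{-1/2}$. For every other weight, and for every larger fold size, the factor of two in the general bound $1-2\alpha$ cannot be reduced, even for i.i.d. data. This includes $w\equiv1$, so the factor of two for the jackknife+ and CV+ is attained by ordinary least squares. The previous i.i.d. example used a regression algorithm designed to fail. The proofs rest on a potential function that exists only for the exceptional weight, and on constructions in which least squares computes the parity of a sample count.

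## 1 Introduction

Split conformal prediction gives distribution-free coverage, but spends part of the sample on calibration (Papadopoulos et al., 2002; Lei et al., 2018). Cross-conformal prediction (Vovk, 2015) and its interval versions, the jackknife+ and CV+ (Barber et al., 2021), use every observation for both fitting and calibration. Their guarantee is only about $1-2\alpha$.

Fadnavis (2026) introduced Leverage-Weighted Conformal Prediction (LWCP), a split method whose score is the absolute residual times $w(h(x))$. There the weight affects efficiency and has no bearing on validity. The default $(1+h)^{-1/2}$ is chosen to stabilize the variance in a homoscedastic linear model. A remark in that paper extends LWCP to cross-conformal prediction and asserts that exchangeability preserves validity. The extension is attractive because leverage matters most when $p/n$ is large, which is also when splitting costs most.

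We ask **for which weights and fold sizes the extension has coverage $1-\alpha$**. The answer singles out the default weight, for a reason that involves no model.

**Contributions.**

1. **One valid weight (Theorem 3.2).** Leave-one-out with $w\propto(1+h)^{-1/2}$ has miscoverage at most $\alpha$ for all exchangeable data, in any dimension.
2. **Uniqueness (Theorem 3.3).** For every other weight, the worst i.i.d. miscoverage at level $k/(n+1)$ is asymptotic to $(2k-1)/(n+1)$. No algorithm can do worse.
3. **Fixed levels (Theorem 3.6).** For ridge regression with unweighted, clipped or other power-law scores, the worst i.i.d. miscoverage of the leave-one-out set tends to $2\alpha$ for every $\alpha\le1/2$.
4. **Larger folds (Theorem 3.7).** With two or more points per fold, the worst i.i.d. miscoverage tends to $2\alpha$ as the number of folds grows, for every weight and every $\alpha\le1/4$.

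### 1.1 Related Work

**The factor of two.** The upper bounds are due to Barber et al. (2021) and, for few folds, to Vovk and Wang (2020). Vovk (2015) sketched an exchangeable counterexample to nominal coverage. Barber et al. (2021, Theorem 2) obtained i.i.d. miscoverage $2\alpha-6\sqrt{\log n/n}$ by constructing both the distribution and the algorithm. Our Theorems 3.6 and 3.7 borrow their idea of a subpopulation of mass nearly $2\alpha$ whose ranking is reversed by a product of random signs. The new step is to make least squares produce that product.

**Removing the factor.** Approximately nominal coverage follows from algorithmic stability, together with inflation of the interval or a density assumption (Barber et al., 2021; Liang and Barber, 2025; Amann, 2025). Gasparin (2026) obtains $1-\alpha$ by randomizing the threshold. Theorem 3.2 needs none of these.

**Normalized residuals.** Jaber et al. (2024) and Pion and Vazquez (2024) normalize jackknife+ residuals by a power of a Gaussian-process standard deviation, with guarantee $1-2\alpha$. Studentized residuals are classical in full conformal prediction (Vovk et al., 2005, 2019). Theorem 3.2 links the two through the recursive-residual identity (Brown et al., 1975). Vovk (2026, Proposition 5) notes a similar coincidence of leave-one-out and full conformal p-values in a Bayesian classification model. Our main contribution is the converse. We know of no earlier uniqueness theorem for the weight, and no earlier proof that least squares or ridge regression attains the factor of two.

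## 2 Leverage-Weighted Cross-Conformal Prediction

**Setup.** Fix $\lambda\ge0$, where $\lambda=0$ means ordinary least squares (OLS). For a finite multiset $S\subset\mathbb R^p\times\mathbb R$, let

$$G_S=\lambda I+\sum_{(x',y')\in S}x'x'^\top,\qquad \hat f_S(x)=x^\top G_S^{-1}\sum_{(x',y')\in S}x'y',\qquad h_S(x)=x^\top G_S^{-1}x .$$

Features are used as given, without data-dependent standardization. A *weight* is a locally Lipschitz function $w:[0,\infty)\to(0,\infty)$. Write

$$w_\star(h)=(1+h)^{-1/2},\qquad \phi(h)=w(h)\sqrt{1+h}.$$

Thus $w\propto w_\star$ exactly when $\phi$ is constant.

**Definition 2.1 (Signed score).** For $z=(x,y)$, let $r(z\mid S)=(y-\hat f_S(x))\,w(h_S(x))$.

Divide the observations $Z_i=(X_i,Y_i)$, $i\le n$, into $K\ge2$ folds of size $m=n/K$. Let $S_i$ be the data outside the fold containing $i$, and let $R_i=|r(Z_i\mid S_i)|$. Put $k=\lfloor\alpha(n+1)\rfloor$ and assume $1\le k\le n$.

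**Definition 2.2 (Prediction set and interval).** With $r_i(y)=r((x,y)\mid S_i)$, define

$$\hat{\mathcal C}(x)=\big\{y:\ \#\{i:R_i\ge|r_i(y)|\}\ge k\big\},$$

$$\hat{\mathcal C}^+(x)=\big\{y:\ \#\{i:R_i\ge r_i(y)\}\ge k\ \text{ and }\ \#\{i:R_i\ge-r_i(y)\}\ge k\big\}.$$

If $G_{S_i}$ is singular, the index $i$ is included in all three counts.

The first is the cross-conformal set. The second is the weighted CV+ interval, called the jackknife+ when $m=1$. Clearly $\hat{\mathcal C}\subseteq\hat{\mathcal C}^+$. We study

$$\mathrm{err}_{n,m}(\alpha)=\sup_{p,\,P}\ \mathbb P\big(Y_{n+1}\notin\hat{\mathcal C}(X_{n+1})\big),\qquad Z_1,\dots,Z_{n+1}\overset{iid}{\sim}P,$$

and its analogue $\mathrm{err}^+_{n,m}(\alpha)\le\mathrm{err}_{n,m}(\alpha)$ for the interval.

**Pairwise comparisons.** For $m=1$ and distinct $i,j\le n+1$, let $r_{ij}$ be the score of $Z_i$ when both $i$ and $j$ are left out. Say that $i$ *beats* $j$ if these scores are defined and $|r_{ij}|>|r_{ji}|$.

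Call $i$ *flagged* if it beats all but at most $k-1$ of the others. Call it *flagged from one side* if this remains true when only wins with a common sign of $r_{ij}$ are counted. The set misses $Y_{n+1}$ exactly when $n+1$ is flagged. Under exchangeability,

$$\mathbb P\big(Y_{n+1}\notin\hat{\mathcal C}(X_{n+1})\big)=\frac{\mathbb E[\#\text{flagged points}]}{n+1}. \tag{1}$$

The same identity holds for $\hat{\mathcal C}^+$ and points flagged from one side.

**Computational cost.** Leave-one-out needs one factorization. Let $G,\hat f,h$ come from all $n$ observations, with residuals $e_i$ and hat values $H_{ii}$. With $g_i=x^\top G^{-1}X_i$, the Sherman–Morrison formula gives

$$\hat f_{S_i}(x)=\hat f(x)-\frac{g_ie_i}{1-H_{ii}},\qquad h_{S_i}(x)=h(x)+\frac{g_i^2}{1-H_{ii}} .$$

For $w_\star$ it also gives $R_i=|e_i|/\sqrt{1-H_{ii}}$.

## 3 Theoretical Results

### 3.1 The Universal Bound

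The following benchmark holds for any symmetric algorithm and score. Its proof is the counting argument of Barber et al. (2021).

**Proposition 3.1 (Known upper bound).**

$$\mathrm{err}_{n,m}(\alpha)\le\frac{2k+m-2}{n+m}\le2\alpha+\frac1{K+1}.$$

*Proof.* Add a fold of $m$ test points. Compare two points in different folds using the fit without both folds. Flag a point if it fails to beat at most $k-1$ points of other folds. Among $s$ flagged points, every pair either shares a fold or contains a failure. So $\binom s2\le s(m-1)/2+s(k-1)$, which gives $s\le2k+m-2$. All $n+m$ points are equally likely to be flagged. ∎

### 3.2 The Exceptional Weight

**Theorem 3.2 (Nominal coverage).** Let $m=1$, $\lambda\ge0$ and $w\propto w_\star$. For exchangeable data, both $\hat{\mathcal C}$ and $\hat{\mathcal C}^+$ have miscoverage at most $k/(n+1)\le\alpha$. If every $G_{S_i}$ is invertible, $\hat{\mathcal C}$ equals the full conformal set for the studentized score $|e_i|/\sqrt{1-H_{ii}}$, computed on the augmented data.

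*Proof.* Take $w=w_\star$. Let $L(S)=\min_\beta\{\sum_{(x,y)\in S}(y-x^\top\beta)^2+\lambda\|\beta\|^2\}$. If $G_S$ is invertible and $e=y-\hat f_S(x)$, then

$$L(S\cup\{z\})-L(S)=\min_u\big\{u^\top G_Su+(e-x^\top u)^2\big\}=\frac{e^2}{1+h_S(x)}=r(z\mid S)^2. \tag{2}$$

Let $L_i$ be the value of $L$ on all $n+1$ points except $i$. Apply (2) twice, with $S$ omitting $i$ and $j$, to get

$$r_{ij}^2-r_{ji}^2=L_j-L_i .$$

So $i$ beats $j$ only if $L_i<L_j$, and the converse holds whenever the scores are defined. Among $s$ flagged points, one with the largest $L_i$ fails to beat the other $s-1$. Hence $s\le k$, and (1) gives the bound.

By (2), $L(\text{all points})-L_i=e_i^2/(1-H_{ii})$ in the augmented fit. The pairwise comparisons are therefore those of full conformal prediction. ∎

### 3.3 Uniqueness

**Theorem 3.3 (Every other weight is extremal).** Let $\lambda\ge0$, and let $w$ be any weight not proportional to $w_\star$. For every integer $k\ge2$,

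$$\lim_{n\to\infty}(n+1)\,\mathrm{err}^+_{n,1}\Big(\frac k{n+1}\Big)=\lim_{n\to\infty}(n+1)\,\mathrm{err}_{n,1}\Big(\frac k{n+1}\Big)=2k-1 .$$

Any value below $2k-1$ is eventually exceeded by distributions whose dimension and support are bounded independently of $n$.

*Proof sketch.* When $\phi$ is not constant, we can choose $2k-1$ nearly orthogonal points so that each beats exactly half of the others. We also arrange that their scores are largest when all of them are sampled. The distribution consists of many rare, orthogonal copies of this configuration at slightly different scales. With high probability one complete copy outranks everything else. The full proof is in Appendix A.1.

In particular, the worst-case factor is discontinuous in $w$. An arbitrarily small perturbation of $w_\star$ on an arbitrarily short interval moves it from one to two.

### 3.4 Fixed Levels

Theorem 3.3 concerns levels of order $1/n$. For ridge regression, the failure persists at fixed $\alpha$ when $w$ and $w_\star$ have different tails.

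**Assumption 3.4 (Different tail).** The function $\log\phi$ is unbounded, and $\log w$ is a Lipschitz function of $\log(1+h)$.

This covers $w\equiv1$ and the clipped weight $w_\star(\min(h,h_{\max}))$. It also covers $(1+h)^{-\gamma}$ and $\max(h,h_{\min})^{-\gamma}$ for $\gamma\ne1/2$ and $h_{\min}>0$. With such weights, ridge regression can simulate any triangular recursion on the sampled points.

**Lemma 3.5 (Triangular simulation).** Let $\lambda>0$ and let Assumption 3.4 hold. Fix $c\in\mathbb R^N$ and a strictly lower triangular $A\in\mathbb R^{N\times N}$. For $S\subseteq[N]$, define recursively

$$\rho_i(S)=c_i-\sum_{j\in S,\ j<i}A_{ij}\,\rho_j(S). \tag{3}$$

For every $\delta>0$ there are $z_1,\dots,z_N\in\mathbb R^N\times\mathbb R$ such that

$$\big|r(z_i\mid\{z_j:j\in S\})-\rho_i(S)\big|\le\delta\qquad\text{for all }S\subseteq[N],\ i\notin S .$$

**Theorem 3.6 (Ridge regression attains $2\alpha$).** Let $\lambda>0$ and $\alpha\le1/2$, and let Assumption 3.4 hold.

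1. **(Set.)** For a universal constant $C$, $\;2\alpha-C\sqrt{\log n/n}\le\mathrm{err}_{n,1}(\alpha)\le2\alpha$.
2. **(Interval.)** $\liminf_n\mathrm{err}^+_{n,1}(\alpha)\ge3\alpha/2$.

For $w\equiv1$, both statements also hold for minimum-norm least squares.

*Proof sketch.* With $A_{ij}=2$, each sampled point reverses the sign of all later scores. Letting a random half of the points act this way makes every point win about half of its comparisons. The interval counts only wins of one sign, so for it we use a cycle of three groups. The full proofs are in Appendix A.2.

### 3.5 Larger Folds

**Theorem 3.7 (No weight survives larger folds).** Let $\lambda\ge0$ and $\alpha\le1/4$. Let $w$ be any weight, including $w_\star$.

1. Along any sequence with $m\ge2$ and $K\to\infty$, both $\mathrm{err}^+_{n,m}(\alpha)$ and $\mathrm{err}_{n,m}(\alpha)$ tend to $2\alpha$.
2. For fixed $K\ge2$ and $m\to\infty$,
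$$\liminf\ \mathrm{err}^+_{n,m}(\alpha)\ge\alpha\Big(1+\frac{1-2^{1-K}}{K-1}\Big).$$

The lower bounds are attained in dimension $p\le n/2+o(n)$.

*Proof sketch.* We arrange that least squares fits the lowest-degree polynomial that vanishes at the sampled nodes in $[0,1]$ and takes a fixed positive value at $2$. Its sign at $-1$ is the parity of the number of nodes. This sign changes from fold to fold, and it reverses the ranking of a subpopulation of mass nearly $2\alpha$. The full proof is in Appendix A.3.

Theorems 3.2, 3.3 and 3.7 together give the classification.

**Corollary 3.8 (Dichotomy).** Fix $\lambda\ge0$, a weight $w$ and a fold size $m$. If $m=1$ and $w\propto w_\star$, miscoverage never exceeds $\alpha$. Otherwise, for every $c<2$, there are $n$, $\alpha$ and an i.i.d. distribution for which both the set and the interval have miscoverage above $c\alpha$.

**Remark 3.9 (Scope).** The lower-bound distributions depend on $n$ and have no constant feature. Those in Theorems 3.6 and 3.7 are extremely ill-conditioned. They show which distribution-free guarantees are possible and do not describe typical performance.

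For leave-one-out at a fixed $\alpha$, we have not determined the worst case for OLS with $p<n$, or for weights with bounded nonconstant $\log\phi$. For the interval in Theorem 3.6, we place the constant only between $3/2$ and $2$.

## 4 Practical Recommendations

To use LWCP without a calibration set, use leave-one-out with $w_\star$ and a penalty fixed in advance. This costs one factorization and keeps the nominal guarantee.

Three natural modifications each lose that guarantee: clipping the weight at a fixed leverage, using folds of two or more points, and normalizing by a truncated $\sqrt h$ in place of $\sqrt{1+h}$. In Gaussian-process terms, the normalizer must include the noise variance.

## 5 Conclusion

With sample splitting, the leverage weight is a modeling choice. Under cross-validation, nominal coverage determines it up to a constant and also forces leave-one-out. For $(1+h)^{-1/2}$ the squared score is an increment of the least-squares objective, so all pairwise comparisons follow one ranking. Every other weight and every larger fold size exposes least squares to the full factor of two on i.i.d. data.

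## A Proofs

Rescaling the features reduces any $\lambda>0$ to $\lambda=1$, which we assume in A.1 and A.2 unless stated otherwise. Let $\Gamma_S$ be the matrix of inner products of the features in $S$, and let $g$ be the vector of their inner products with $x$. Then

$$\hat f_S(x)=g^\top(I+\Gamma_S)^{-1}y_S,\qquad h_S(x)=\|x\|^2-g^\top(I+\Gamma_S)^{-1}g. \tag{4}$$

The *null point* $(0,0)$ has score zero and affects no fit or leverage.

### A.1 Proof of Theorem 3.3

Let $d=2k-1$. For distinct $i,j\in[d]$, set $\sigma_{ij}=1$ if $j-i\in\{1,\dots,k-1\}$ modulo $d$, and $\sigma_{ij}=-1$ otherwise. Then $\sigma_{ji}=-\sigma_{ij}$, and each row has $k-1$ entries of each sign.

**Lemma A.1 (Cell).** Suppose $\phi$ is not constant, and let $B\ge1$ be an integer. There are $z_1,\dots,z_d\in\mathbb R^d\times\mathbb R$ and $\theta>1$ with the following properties, where $S_{-i}$ and $S_{-ij}$ contain one copy of each point not omitted.

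- **(a)** $r(z_i\mid S_{-ij})>r(z_j\mid S_{-ij})>0$ whenever $\sigma_{ij}=1$.
- **(b)** $\theta\,r(z_i\mid S_{-i})>r(z_j\mid S_{-j})>0$ for all $i,j$.
- **(c)** $r(z_i\mid S_{-i})>\theta^B|r(z_j\mid S)|$ for all $i,j$ and every multiset $S\ne S_{-j}$ of at most $d-1$ of these points.

*Proof.* **Step 1: A base leverage.** Consider a point with squared feature norm $h$. Training on $\ell$ copies of it multiplies its own score by

$$u_\ell(h)=\frac{w\big(h/(1+\ell h)\big)}{(1+\ell h)\,w(h)} .$$

We find $h_*>0$ such that $\phi$ is constant on no neighborhood of $h_*$, and $u_\ell(h_*)<1$ for $1\le\ell\le d$. Let $h_0=\sup\{h:\phi\text{ is constant on }[0,h]\}<\infty$.

If $h_0>0$, take $h_*=h_0$. Indeed,

$$u_\ell(h_0)^2=\frac{1+h_0}{(1+\ell h_0)(1+(\ell+1)h_0)}<1 .$$

If $h_0=0$, the Lipschitz property gives $u_\ell(h)=1-\ell h+O(h^2)$. So $u_\ell<1$ on some interval $(0,\delta)$ for all $\ell\le d$. Since $\phi$ is not constant on that interval, it fails to be locally constant at some $h_*$ in it.

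Rescale $w$ so that $\phi(h_*)=1$.

**Step 2: Nearby leverages.** Let $\psi_\ell(h)=\ell(1+h)/(1+\ell h)$. Then $\psi_0=0$, $\psi_1=1$, and $\psi_\ell(h_*)<\ell$ for $\ell\ge2$. Call a vector of $d-1$ nonnegative integers *deficient* if its sum is at most $d-1$ and its entries are not all $1$. There is $\Delta>0$ such that $\sum_j(1-\psi_{\ell_j}(h_*))\ge\Delta$ for every deficient vector.

Given $h_1,\dots,h_d>0$, put

$$w_i=w(h_i),\qquad \tau_i=\phi(h_i)^{-2},\qquad a_{ij}=a_{ji}=1+\sigma_{ij}(\tau_i-\tau_j).$$

By the intermediate value theorem, we can take the $h_i$ arbitrarily near $h_*$ with the $\tau_i$ distinct. Take them near enough that $u_\ell(h_i)<1$ for $1\le\ell\le d$, that $|\tau_i-1|<\Delta/(16B)$, and that

$$\sum_{j\ne i}a_{ij}\tau_j\big(1-\psi_{\ell_j}(h_j)\big)\ge\Delta/2\qquad\text{for all }i\text{ and all deficient }(\ell_j)_{j\ne i}. \tag{5}$$

**Step 3: The points.** For small $\varepsilon>0$, choose $z_i=(x_i,y_i)$ with

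$$\|x_i\|^2=h_i,\qquad x_i^\top x_j=-\frac{\varepsilon a_{ij}}{w_iw_j},\qquad w_iy_i=1-\varepsilon\tau_i-\varepsilon\sum_{j\ne i}a_{ij}\tau_j .$$

Such vectors exist because this Gram matrix is positive definite for small $\varepsilon$.

Suppose $S$ has no copy of $z_i$ and $\ell_j$ copies of each other $z_j$. In (4) we have $g=O(\varepsilon)$, so $h_S(x_i)=h_i+O(\varepsilon^2)$ and $w(h_S(x_i))=w_i+O(\varepsilon^2)$. The entry of $(I+\Gamma_S)^{-1}y_S$ at a copy of $z_j$ is $1/(w_j(1+\ell_jh_j))+O(\varepsilon)$. Since $\tau_j=1/(w_j^2(1+h_j))$, we obtain

$$r(z_i\mid S)=1-\varepsilon\tau_i-\varepsilon\sum_{j\ne i}a_{ij}\tau_j\big(1-\psi_{\ell_j}(h_j)\big)+O(\varepsilon^2). \tag{6}$$

**Step 4: Verification.** By (6), $r(z_i\mid S_{-ij})=1-\varepsilon(\tau_i+a_{ij}\tau_j)+O(\varepsilon^2)$. Therefore

$$r(z_i\mid S_{-ij})-r(z_j\mid S_{-ij})=\varepsilon\,\sigma_{ij}(\tau_i-\tau_j)^2+O(\varepsilon^2),$$

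which gives (a).

Also $r(z_i\mid S_{-i})=1-\varepsilon\tau_i+O(\varepsilon^2)$. Put $\theta=1+\varepsilon\Delta/(4B)$. Then the first inequality in (b) holds with margin at least $\varepsilon\Delta/(8B)+O(\varepsilon^2)$.

If $z_j\notin S$, then (5) and (6) give (c) with margin at least $\varepsilon\Delta/8+O(\varepsilon^2)$. If $S$ contains $\ell\ge1$ copies of $z_j$, the two sides of (c) tend to $1$ and $u_\ell(h_j)<1$ as $\varepsilon\to0$.

There are finitely many inequalities, so one small $\varepsilon$ satisfies them all. ∎

*Proof of Theorem 3.3.* The upper bound is Proposition 3.1. For the lower bound, place $BM$ copies of the cell in mutually orthogonal coordinate blocks of $\mathbb R^p$, where $p=BMd$. Assign $M$ cells to each level $b\in\{1,\dots,B\}$, and multiply the responses at level $b$ by $\theta^b$.

Let $\nu=B^{-1/2}$ and $\mu=(\nu/M)^{1/d}$. Give each of the $p$ points probability $\mu/(n+1)$, and put the remaining mass on the null point. As $n\to\infty$, the sample counts of the $p$ points converge to independent Poisson$(\mu)$ variables.

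Call a cell *complete* if each of its points occurs exactly once. Let $E$ be the event that:

- no cell has more than $d$ observations;
- some cell is complete; and
- the highest level containing a complete cell contains only one.

In the Poisson limit, a cell is complete with probability $\mu^de^{-d\mu}$. As $M\to\infty$, the numbers of complete cells at the $B$ levels therefore converge to independent Poisson$(\nu)$ variables. The probability that some cell has more than $d$ observations is at most $BM(d\mu)^{d+1}$, which tends to zero. Hence

$$\lim_{M\to\infty}\lim_{n\to\infty}\mathbb P(E)=(1-e^{-B\nu})\frac{\nu}{e^\nu-1},$$

and this tends to $1$ as $B\to\infty$.

Fits and leverages decouple across cells. On $E$, properties (b) and (c) show that each point of the highest complete cell beats every point outside that cell. By (a), it also beats $k-1$ of its $2k-2$ cellmates. Its score is positive in all these comparisons. So all $2k-1$ points are flagged from one side, and (1) gives miscoverage at least $(2k-1)\mathbb P(E)/(n+1)$.

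For $\lambda=0$, spread the remaining mass equally over the *anchors* $(\sqrt{p/n}\,\mathbf e_l,0)$, $l\in[p]$, where the $\mathbf e_l$ are the coordinate vectors. Fix $B$ and $M$. The anchors contribute $I+o_P(1)$ to $G_S$, uniformly over deletions of two observations, and contribute nothing to $\sum xy$.

On $E$ there are finitely many possible configurations of cell points. Their scores thus converge uniformly, in probability, to the ridge scores above. The anchor scores are uniformly $O_P(n^{-1/2})$. All the strict comparisons persist, and the same limit follows. ∎

### A.2 Proofs of Lemma 3.5 and Theorem 3.6

*Proof of Lemma 3.5.* The function $\log\phi$ is unbounded on $[1,\infty)$. So for any $\varepsilon>0$ we can choose $h_1,\dots,h_N\ge1$ such that the values $\phi_i=\phi(h_i)$ satisfy $\phi_j/\phi_i\le\varepsilon$ for $j<i$.

Put $w_i=w(h_i)$ and $b_i=\sqrt{1+h_i}$, with corresponding diagonal matrices $W$ and $D$. Define a symmetric matrix $Q$ by

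$$Q_{ii}=b_i^2,\qquad Q_{ij}=Q_{ji}=b_ib_jA_{ij}\,\phi_j/\phi_i\quad(j<i).$$

The matrix $D^{-1}(Q-I)D^{-1}$ has diagonal entries at least $1/2$ and off-diagonal entries $O(\varepsilon)$. For small $\varepsilon$, $Q-I$ is therefore the Gram matrix of some $x_1,\dots,x_N\in\mathbb R^N$. Set $y_i=c_i/w_i$.

Let $T=WQW^{-1}D^{-2}$. Using $w_ib_i=\phi_i$, we find

$$T_{ii}=1,\qquad T_{ij}=A_{ij}\ \ (j<i),\qquad T_{ij}=A_{ji}(\phi_i/\phi_j)^2\ \ (j>i).$$

Thus $T\to I+A$ as $\varepsilon\to0$. For $i\notin S$, formula (4) gives

$$w_i\big(y_i-\hat f_S(x_i)\big)=c_i-T_{iS}T_{SS}^{-1}c_S\ \longrightarrow\ c_i-A_{iS}(I+A_{SS})^{-1}c_S=\rho_i(S).$$

Since $D^{-1}QD^{-1}\to I$, we also have

$$\frac{1+h_S(x_i)}{1+h_i}=1-\frac{Q_{iS}Q_{SS}^{-1}Q_{Si}}{Q_{ii}}\longrightarrow1 .$$

Assumption 3.4 then gives $w(h_S(x_i))/w_i\to1$. There are finitely many pairs $(i,S)$, so the lemma follows.

For $w\equiv1$ and minimum-norm least squares, take the Gram matrix to be $Q$ itself. The prediction is again $Q_{iS}Q_{SS}^{-1}y_S$, so the lemma holds for that algorithm too. ∎

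*Proof of Theorem 3.6, Part 1.* The upper bound is Proposition 3.1 with $m=1$.

**Step 1: The recursion.** Take $2N$ atoms, one for each position in $[N]$ and each sign in $\{\pm1\}$. Index them in order of position, and write $\sigma_i$ for the sign of atom $i$. In (3), set

$$\delta_i=10^{\,i-2N-1},\qquad c_i=1+\delta_i,\qquad A_{ij}=1-\sigma_j\quad(j<i).$$

Then $\rho_i(S)=v+\delta_i$, where $v$ is a state that starts at $1$. Each earlier sampled atom $j$ with $\sigma_j=-1$ changes $v$ to $-v-2\delta_j$.

Let $\chi_i(S)=\prod_{j\in S,\,j<i}\sigma_j$. At atom $i$ we have $|v-\chi_i(S)|\le2\sum_{j<i}\delta_j\le2\delta_i/9$. Hence

$$\chi_i(S)\big(|\rho_i(S)|-1\big)\in\big[\tfrac79\delta_i,\ \tfrac{11}9\delta_i\big].$$

Take $j<i$ in $S$, and compare them on $S\setminus\{i,j\}$. Since $\delta_j\le\delta_i/10$, atom $i$ has the larger absolute score if $\chi_i(S)\sigma_j=1$. Otherwise atom $j$ does. Every atom beats the null point.

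These are finitely many strict inequalities. Lemma 3.5 supplies points whose actual scores obey them all.

**Step 2: The distribution.** Let $t=2\sqrt{(n+1)\log(n+1)}$ and $\pi=2\alpha-4t/(n+1)$. If $\pi\le0$ the bound is trivial. Otherwise spread mass $\pi$ uniformly over the atoms, put the rest on the null point, and take $N=(n+1)^3$.

Let $M$ be the number of non-null points among the $n+1$ observations. Their positions are distinct with probability at least $1-1/(n+1)$. Given distinct positions, relabel these points $1,\dots,M$ in increasing order. Their signs $\sigma_1,\dots,\sigma_M$ are independent and fair. So are $\chi_2,\dots,\chi_M$, where $\chi_a=\prod_{b<a}\sigma_b$.

**Step 3: Counting.** By Step 1, the number of points that $a$ fails to beat is

$$\frac{M-1}2-\frac{\chi_a}2\sum_{b<a}\sigma_b+\frac{\sigma_a}2\sum_{b>a}\chi_b .$$

Apply Hoeffding's inequality and a union bound. With probability $1-O(1/n)$, both sums are at most $t$ in absolute value for every $a$, and $|M-\pi(n+1)|\le t$. Each count is then at most

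$$M/2+t\le\alpha(n+1)-t/2\le\alpha(n+1)-1 ,$$

and, being an integer, at most $k-1$. So all $M\ge2\alpha(n+1)-5t$ non-null points are flagged. Now apply (1). ∎

*Proof of Theorem 3.6, Part 2.* Take three groups $F,J_+,J_-$ of $(n+1)^3$ atoms each, with $F$ first in the order. Spread mass $q<\alpha/2$ uniformly over each group, and put the rest on the null point. With probability tending to one, no atom is repeated.

For $i\in F$, let $\rho_i=2-2\sum_{j\in S,\,j<i}\rho_j$. The sampled scores in $F$ alternate between $2$ and $-2$. Consequently

$$\chi(S):=1-\sum_{j\in S\cap F}\rho_j=(-1)^{|S\cap F|}.$$

For $i\in J_\pm$, let $\rho_i=2\pm\chi(S)$. This system has the form (3), so Lemma 3.5 realizes it to accuracy $1/4$.

Let $\chi$ be the parity for the whole sample. Deleting a point of $F$ reverses it. The comparisons between groups are therefore:

- $J_\chi$ beats $J_{-\chi}$, with score $3$ against $1$;
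- $J_{-\chi}$ beats $F$, with score $3$ against $\pm2$;
- $F$ beats $J_\chi$, with score $\pm2$ against $1$.

All three groups beat the null point. Scores in $J_\pm$ are always positive, and a point of $F$ keeps its sign in every comparison outside $F$.

Each non-null point thus beats, with a common sign, everything outside two groups. Two groups contain $2qn+o_P(n)$ points, which is at most $k-1$ with probability tending to one. By (1), the miscoverage is at least $3q-o(1)$. Let $q\uparrow\alpha/2$. ∎

### A.3 Proof of Theorem 3.7

**Step 1: The distribution.** Each training set has size $n'=n-m\ge n/2$. Let

$$p_0=\lfloor n'/2-n^{2/3}\rfloor,\qquad p_1=\lceil n'/2+n^{2/3}\rceil .$$

Identify $\beta\in\mathbb R^{p_1+1}$ with a polynomial. The vector $v(s)=(1,s,\dots,s^{p_1})$ evaluates it at $s$, and $\mathbf e_l$ extracts its coefficient of degree $l$.

Fix $\pi<1/2$. With parameters $\varepsilon,c,\eta>0$ to be chosen, let $P$ be the following mixture, where $s$ and $U$ are uniform on $[0,1]$.

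| Type | Point $(x,y)$ | Mass |
|---|---|---|
| Node | $(v(s),\,0)$ | $1/2$ |
| Value anchor | $(v(2),\,c)$ | $n^{-3/4}$ |
| Degree anchor, $p_0<l\le p_1$ | $(\varepsilon^{p_1+1-l}\mathbf e_l,\,0)$ | $n^{-3/4}$ each |
| Probe with mark $U$ | $(-\eta\,U\,v(-1),\,1)$ | $\pi$ |
| Null | $(0,0)$ | remainder |

The anchors have total mass $O(n^{-1/12})$, so $P$ is well defined for large $n$.

A given anchor is absent from a given training set with probability at most $e^{-n^{1/4}/2}$. Combine this with Hoeffding's inequality and a union bound. With probability $1-o(1)$, every training set contains all the anchors and between $p_0$ and $p_1$ distinct nodes. We work on this event, which does not depend on $\varepsilon,c,\eta$.

**Step 2: Least squares computes a parity.** First set $\lambda=\eta=0$. Consider a training set with nodes $s_1,\dots,s_F$.

For a design of full column rank, the least-squares solution is a weighted average of the solutions of its nonsingular square subsystems. The weights are proportional to the squared determinants. This follows from Cramer's rule and the Cauchy–Binet formula (see Ben-Tal and Teboulle, 1990). Here the subsystem solutions do not depend on $\varepsilon$, since the degree anchors have response zero.

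A nonsingular subsystem has $p_1+1$ distinct nonzero rows. At most $F+1$ of them are nodes or the value anchor, so at least $p_1-F$ are degree anchors. Its determinant contains the least power of $\varepsilon$ exactly when it consists of all the nodes, the value anchor, and the degree anchors $l=F+1,\dots,p_1$.

That subsystem is nonsingular, because it prescribes a polynomial of degree at most $F$ at $F+1$ distinct points. As $\varepsilon\to0$, the fitted polynomial therefore converges to

$$c\prod_{j=1}^F\frac{s-s_j}{2-s_j},$$

whose value at $s=-1$ has sign $(-1)^F$.

**Step 3: Choosing the parameters.** For fixed $n$, each of the following properties holds for almost every sample in our event, once the relevant parameter is small enough. We can therefore choose the parameters deterministically and in turn, losing probability at most $1/n$ each time.

First choose $\varepsilon$ so that $\hat f(v(-1))$ has sign $(-1)^F$ for all $K$ training sets. This does not depend on $c>0$.

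All non-probe scores are proportional to $c$. Choose $c$ so that their absolute values are below $w(0)/2$.

If $\lambda>0$, multiply all features by a large constant, which is equivalent to making $\lambda$ small. The two properties persist by continuity.

Finally let $\eta$ be small and positive. The fits and leverages are continuous at $\eta=0$, so the two properties again persist. Under any one of the $K$ fits, a probe with mark $u\in[0,1]$ has score

$$\big(1+\eta u\,\hat f(v(-1))\big)\ w\big(\eta^2u^2\,h(v(-1))\big).$$

Since $w$ is locally Lipschitz, the difference quotients of this function of $u$ are $\eta\,w(0)\hat f(v(-1))+O(\eta^2)$, uniformly. For small $\eta$, the score therefore exceeds $w(0)/2$ and is strictly monotone in $u$, with direction $(-1)^F$.

**Step 4: The rank of a test probe.** Let $\xi_t$ be $-1$ raised to the number of nodes in fold $t$, and let $\chi=\prod_t\xi_t$. The training set omitting fold $t$ has $(-1)^F=\chi\xi_t$.

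Suppose the test point is a probe with mark $U$. By Step 3, with probability $1-o(1)$,

$$\#\{i:R_i\ge r_i(Y_{n+1})\}=\sum_{t=1}^KV_t(\chi),$$

where, for $a\in\{\pm1\}$,

$$V_t(a)=\#\{\text{probes }i\text{ in fold }t:\ a\,\xi_t\,(U_i-U)\ge0\}.$$

The interval misses $Y_{n+1}$ if this sum is less than $k$.

**Step 5: Many folds.** Fix $a$ and condition on $U$. The $V_t(a)$ are independent and lie in $[0,m]$.

Given that a particular observation is a probe, and given its mark, the sign $\xi_t$ of its fold is fair. This is because $m\ge2$ and each other observation is a node with probability exactly $1/2$. Hence $\mathbb E[V_t(a)\mid U]=m\pi/2$.

So $n^{-1}\sum_tV_t(a)$ has conditional mean $\pi/2$ and conditional variance at most $1/K$. It converges to $\pi/2$ in probability for both values of $a$, and therefore for $a=\chi$.

If $\pi<2\alpha$, a test probe is missed with probability tending to one. Let $\pi\uparrow2\alpha$ and use Proposition 3.1 to obtain Part 1.

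**Step 6: A fixed number of folds.** Let $b$ be the fraction of folds with $\chi\xi_t=1$. As $m\to\infty$, the law of large numbers gives

$$\frac1n\sum_tV_t(\chi)=\pi\big[b(1-U)+(1-b)U\big]+o_P(1).$$

The $\xi_t$ are independent fair signs. With probability $1-2^{1-K}$ they are not all equal, and the bracket is then at most $1-1/K$. Otherwise the bracket is uniform on $[0,1]$.

For $\alpha<\pi<\alpha K/(K-1)$, the limiting miscoverage is therefore at least

$$(1-2^{1-K})\,\pi+2^{1-K}\alpha .$$

Letting $\pi\uparrow\alpha K/(K-1)$ proves Part 2. ∎
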